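\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bH}{\mathbf{H}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf\large Approximate Factor Models with Arbitrarily Persistent Idiosyncratic Errors:\\ Minimax Rates for the Factor Hyperplane}
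\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a panel of $p$ time series of length $T$, driven by $K$ latent factors and a weakly sparse autoregression. Lin and Michailidis bounded the joint error in the transition matrix and the factor hyperplane. Their bound, like later ones, degenerates when an autoregressive root approaches the unit circle. We give a polynomial-time estimator whose error bound does not involve the distance to the circle, the spectral density of the panel, or the initial value. For $T\gtrsim p$, the transition matrix is estimated at its minimax rate for every exogenous factor path and any location of the roots. The factor hyperplane behaves differently. For short-memory factors of variance $\ell^2$ with incoherent loadings, and under a sparsity condition, its minimax squared error per period is $K(1+\ell^2p/T)$ up to logarithms. The upper bound allows unit roots at arbitrary frequencies, while the lower bound already holds for stationary models. With pervasive factors, the accuracy available under known dynamics can therefore require $T\gtrsim p^2$. We also show that the condition $T\gtrsim p$ cannot be removed under weak sparsity.
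\end{abstract}

\section{Introduction.}

A factor model attributes the co-movement of many series to a few unobserved variables. In the approximate factor model of \citet{CR83}, the remaining idiosyncratic terms may be correlated, but only weakly, and principal components then recover the common part \citep{Bai03}. Stronger dependence has to be modeled. If the idiosyncratic terms follow an autoregression and are filtered as in \citet{SW05}, one obtains
\begin{equation}\label{model}
x_t=\Lambda F_t+Bx_{t-1}+\epsilon_t,\qquad t=1,\dots,T,
\end{equation}
with $x_t\in\R^p$ and $F_t\in\R^K$. The unknowns are the transition matrix $B$ and the \emph{factor hyperplane} $\Theta\in\R^{T\times p}$, whose rows are the vectors $\theta_t=\Lambda F_t$.

\citet{LM19} take $B$ in the ball $\mathbb B_q(R_q)=\{B:\sum_{i,j}|B_{ij}|^q\le R_q\}$, $0\le q\le1$, and use least squares with an $\ell_1$ and a nuclear norm penalty. For a stationary Gaussian model with $T\gtrsim p$, their Theorem 2 reads
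\begin{equation}\label{LM}
\mathcal L:=\|\widehat B-B\|_\F^2+\frac1T\|\widehat\Theta-\Theta\|_\F^2\ \lesssim\ (\kappa\lambda_B)^{2-q}R_q+\kappa^2K+\frac{\log p}{T}(\kappa\lambda_B)^{2-2q}R_q^2 .
\end{equation}
Here $\kappa\ge\pi$, and feasibility of $\Theta$ in their program forces
\[
\lambda_B\gtrsim\mathcal M(g_X)\sqrt{\log p/T}+\|\Theta\|_\infty\|\bX_{T-1}\|_\op/\sqrt T,
\]
where $\mathcal M(g_X)$ is the largest eigenvalue of the spectral density and $\bX_{T-1}$ is the matrix of lagged observations. The first term diverges as a root of $B$ approaches the unit circle. The second is at least of order $\sqrt p$ when the factors are pervasive. In that case, for fixed $K$ and $R_q\ge p$, the right side of \eqref{LM} exceeds the loss of the estimator $(0,0)$, whatever the sample size.

Later work gives consistent estimators and allows $p\gg T$ and non-Gaussian errors. \citet{MPS23} follow a penalized estimator with Lasso steps. \citet{KM21} apply the Lasso to principal component residuals, and \citet{BCO24} use dynamic principal components. These analyses require a stable autoregression: for example, \citet{KM21} assume $\|B^j\|_\op\le M\rho^j$ with fixed $\rho<1$. Differencing \citep{BN04} handles idiosyncratic roots at one, but not roots at unknown frequencies. The finite-sample theory of least squares without stability \citep{Sim18,SR19} has no latent factors. We know of no published result that determines how well $\Theta$ can be estimated when the idiosyncratic correlation is unrestricted in strength.

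Our main result answers this question. Let $\ell^2$ be the variance of the factors along their loading directions, so that $\ell^2\asymp p$ for pervasive factors. Under the incoherence and sparsity conditions of Corollary~\ref{cor}, the minimax order of $\mathcal L$ is
\begin{equation}\label{rate}
r^*=R_q\Big(\frac{\log p}{T}\Big)^{1-q/2}+K+\frac{K\ell^2p}{T},
\end{equation}
up to a factor $\log^2T$. The first term is the usual sparse rate, and the second is present even when $B$ and $\Lambda$ are known. The third is the cost of persistence, and it falls on $\Theta$ alone. For $B$ we obtain the exact order of the minimax error with no condition on the roots or on the factor dynamics. The joint bound assumes that the factors are independent of the errors, whereas \citet{LM19} allow correlation with past errors. For $B$ we also treat arbitrary dependence on the past.

Section~\ref{sec:est} describes the estimator and credits the ideas behind it. Section~\ref{sec:th} states the upper and lower bounds, and Section~\ref{sec:disc} lists what remains open. The proofs are in the appendices.

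\medskip\noindent\emph{Notation.} The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_\F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\varrho$ is the spectral radius, and $0^0=0$ in the definition of $\mathbb B_0$. We also use the norm
\[
\|A\|_{[2K]}=\sup\{\langle A,H\rangle:\ \rank H\le2K,\ \|H\|_\F\le1\}\le\min\{\|A\|_\F,\sqrt{2K}\|A\|_\op\},
\]
which satisfies $\|A'A^\top\|_{[2K]}\le\|A'\|_\op\|A\|_{[2K]}$. The projection onto the orthogonal complement of $\mathcal V$ is $P^\perp_{\mathcal V}$, and $\soft_\lambda$ is entrywise soft thresholding. We put $\lambda_0=\sqrt{\log p/T}$.

\section{Problem Formulation and Estimation.}\label{sec:est}

We observe $x_0,\dots,x_T$ from \eqref{model}, where $p\ge2$, $1\le K\le p$, and the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2I_p)$. We take $\sigma$ as known and rescale so that $\sigma=1$; Remark~\ref{rem:sigma} treats unknown $\sigma$. A number $b\ge1+\|B\|_\op$ is given. Stacking the observations in rows gives $\bX_T=\Theta+\bX_{T-1}B^\top+\bE$.

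To measure how much the factors can interfere with a single series, let
\[
\Pi=\Theta^\top\Theta(\Theta^\top\Theta+TI_p)^{-1}.
\]
We call $\mu$ a \emph{leverage bound} if
\begin{equation}\label{lev}
\mu\ge\max_i\big\{\Pi_{ii}+(B^\top\Pi B)_{ii}\big\}\qquad\text{and}\qquad\mu\ge5(K+\log p)/p .
\end{equation}
The second inequality is a convention, in force whenever $\mu$ appears. We put $\lambda_1=\lambda_0+\mu$. If $U$ is an orthonormal basis of $\col\Lambda$, then $\Pi\preceq UU^\top$. So when the squared row norms of $U$ are $O((K+\log p)/p)$ and the columns of $B$ have bounded $\ell_1$ norms, one may take $\mu\asymp(K+\log p)/p$, however strong or weak the factors are.

\subsection{Estimation of the transition matrix.}

Split the sample into $n=\lfloor T/4\rfloor$ windows of length four. Let $\bY,\bZ\in\R^{n\times2p}$ hold the inner and the outer observations: their $k$th rows are $(x_{4k-2}^\top,x_{4k-1}^\top)$ and $(x_{4k-3}^\top,x_{4k}^\top)$. Define
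\[
D=\begin{pmatrix}I&0\\-B&I\\0&-B\end{pmatrix},\qquad
\Omega=D^\top D=\begin{pmatrix}I+B^\top B&-B^\top\\-B&I+B^\top B\end{pmatrix}.
\]
Lemma~\ref{lem:window} shows that $\Omega$ is the conditional precision matrix of the inner pair. It is well conditioned wherever the roots of $B$ lie. This suggests the following steps, in which $C_1$ is a constant.

\begin{enumerate}
\item[1.] Put $S=\bY^\top P^\perp_{\col\bZ}\bY$ and $\nu=n-4p+1$. Let $\widehat\Omega$ be $\nu S^{-1}$ with its eigenvalues capped at $2b^2$. Let $\widetilde B=-\widehat\Omega_{21}$, where the subscript denotes the lower left $p\times p$ block.
\item[2.] Put $\widehat B=\soft_\lambda(\widetilde B)$.
\item[3.] Put $\check B=\widetilde B-\widehat L$, where
\[
\widehat L=\argmin_{\|A\|_\infty\le C_1\mu}\Big\{\tfrac12\|\widetilde B-\widehat B-A\|_\F^2+C_1\sqrt{p/T}\,\|A\|_*\Big\}.
\]
\end{enumerate}
Our estimator of $B$ is $\widehat B$. The matrix $\check B$ is not sparse. It is designed to be accurate in $\|\cdot\|_{[2K]}$, which is the norm that matters for $\Theta$.

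\subsection{Estimation of the factor hyperplane.}

Given a pilot estimate $\bar B$, the residual matrix is $\Theta+\bE-\bX_{T-1}(\bar B-B)^\top$. For persistent data the last term can be arbitrarily large even when $\bar B$ is accurate. Its large part, however, is predictable from the distant past, and a short-memory factor is not. We therefore filter out what the distant past explains. The lag $J$ and the level $\gamma$ are specified in Section~\ref{sec:random}.

\begin{enumerate}
\item[4.] Let $\bV\in\R^{(T-J)\times p}$ have rows $x_0^\top,\dots,x_{T-J-1}^\top$, and let
\[
Q=\begin{pmatrix}0_{J\times J}&0\\0&(I+\bV\bV^\top/\gamma)^{-1}\end{pmatrix}.
\]
Let $\widehat\Theta(\bar B)$ be a best rank-$K$ approximation of $Q(\bX_T-\bX_{T-1}\bar B^\top)$ in Frobenius norm.
\end{enumerate}

\paragraph{Connections to earlier methods.} Conditioning an autoregression on both its past and its future is an idea of \citet{Oga51}. \citet{DT00} developed it for exact inference in stationary and nonstationary autoregressions. That latent variables perturb a precision matrix by a low-rank term is the basis of \citet{CPW12}, and \citet{RZ12} use thresholding in that setting. The box constraint in Step 3 and its analysis follow \citet{ANW12}. Step 4 combines lagged instruments \citep{AH81} with the ridge filter of \citet{CHL17} and \citet{CBM20}. The new ingredients are the leverage bound on the factor bias in Lemma~\ref{lem:dec}, the analysis of the delayed filter in Lemma~\ref{lem:filter}, and the persistence construction behind Theorem~\ref{thm:lower}(b,c).

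\section{Theoretical Properties.}\label{sec:th}

We first hold the factor path fixed and bound the error in $B$ (Section~\ref{sec:fixed}). We then let the factors be random and bound the joint loss (Section~\ref{sec:random}). Section~\ref{sec:lower} gives the lower bounds. The constants $C_0$ and $C_1$ are fixed and sufficiently large, while $C,c>0$ may change from line to line. All of them depend only on $b$ and, where (A1) and (A2) below are assumed, on $\bar c$, $a$ and $\rho$.

\subsection{Error Bounds for a Deterministic Factor Path.}\label{sec:fixed}

In this subsection $x_0$ is any fixed vector and $\Theta$ is any fixed matrix of rank at most $K$. By conditioning, the results also apply when $(x_0,\Theta)$ is random and independent of $\epsilon_1,\dots,\epsilon_T$. Let $\Theta_\circ\in\R^{n\times3p}$ have $k$th row $(\theta_{4k-2}^\top,\theta_{4k-1}^\top,\theta_{4k}^\top)$, and form $\bE_\circ$ from the errors in the same way.

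\begin{lemma}[Reduction to a fixed design]\label{lem:window}
We have $b^{-2}I\preceq\Omega\preceq b^2I$. There is a nonrandom matrix $A$ such that
\begin{equation}\label{window}
\Theta_\circ+\bE_\circ=\bY D^\top+\bZ A,\qquad \bY=(\Theta_\circ-\bZ A)D\Omega^{-1}+\bG\Omega^{-1/2},
\end{equation}
where $\bG=\bE_\circ D\Omega^{-1/2}$ has independent standard normal entries and is independent of $\bZ$.
\end{lemma}

\begin{lemma}[Noise and factor bias]\label{lem:dec}
Let $T\ge C_0p$. Almost surely $\nu S^{-1}=(1+\varkappa)\Omega+N-L$, where $0\le\varkappa\le CK/T$, $L\succeq0$ and $\rank L\le3K$, and the following hold.
\begin{enumerate}
\item[(a)] Conditionally on $\bZ$, with probability at least $1-p^{-2}/2$,
\[
\widehat\Omega=\nu S^{-1},\qquad\|N\|_\infty\le C\lambda_0,\qquad\|\varkappa\Omega+N\|_\op\le C\sqrt{p/T},\qquad\|L\|_\op\le2b^2.
\]
\item[(b)] Under \eqref{lev}, with probability at least $1-p^{-2}$, these bounds hold together with $\|L\|_\infty\le C\mu$.
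\end{enumerate}
\end{lemma}

\begin{theorem}[Transition matrix, arbitrary roots and factors]\label{thm:B}
Let $T\ge C_0p$ and $B\in\mathbb B_q(R_q)$. Each of the following holds with probability at least $1-p^{-2}$.
\begin{enumerate}
\item[(a)] If $\lambda=C_1\lambda_0$, then $\|\widehat B-B\|_\F^2\le C(R_q\lambda_0^{2-q}+K)$.
\item[(b)] If \eqref{lev} holds and $\lambda=C_1\lambda_1$, then $|\widehat B_{ij}-B_{ij}|\le\min\{|B_{ij}|,2\lambda\}$ for all $i,j$, and
\begin{equation}\label{Bb}
\|\widehat B-B\|_\F^2\le CR_q\lambda_1^{2-q},\qquad
\|\check B-B\|_{[2K]}^2\le C\Big(\frac{Kp}{T}+\mu R_q\lambda_1^{1-q}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is the bound \eqref{LM} for $B$ with $\lambda_B$ replaced by $\lambda_0$ and the last term removed. It needs no stationarity, incoherence or box constraint, and it allows explosive roots. The better of the two thresholds gives
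\begin{equation}\label{Brate}
\|\widehat B-B\|_\F^2\le C\big(R_q\lambda_0^{2-q}+\min\{K,R_q\mu^{2-q}\}\big).
\end{equation}
Theorem~\ref{thm:lower}(a,d) shows that both terms are necessary.

\subsection{Error Bounds for Random Factors.}\label{sec:random}

For the hyperplane we assume the following.
\begin{enumerate}
\item[(A1)] $\|B^j\|_\op\le\bar c(1+j)^a$ for all $j\ge0$, where $a\ge0$.
\item[(A2)] $\theta_t=\sum_{j\ge0}\Psi_j\eta_{t-j}$, where the $\eta_t$ are independent $\mathcal N(0,I_K)$, $\col\Psi_j\subseteq\col\Lambda$, and $\|\Psi_j\|_\op\le\ell\rho^j$ with $\ell\ge1$ and $0<\rho<1$. The three collections $(x_0,\eta_0,\eta_{-1},\dots)$, $(\eta_t)_{t\ge1}$ and $(\epsilon_t)_{t\ge1}$ are independent.
\item[(A3)] $\|U^\top e_i\|^2+\|U^\top Be_i\|^2\le\mu$ for all $i$, where $U$ is an orthonormal basis of $\col\Lambda$.
\end{enumerate}
Condition (A1) admits any number of roots on or near the unit circle, at any frequencies. Condition (A2) covers stable Gaussian VAR factors and stacks of their lags. It imposes no lower bound on factor strength and no bound on $x_0$, which may be drawn from the stationary law when one exists. In Step 4 we take
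\[
\gamma=T\ell^2,\qquad J=\big\lceil\log T/(2\log(1/\rho))\big\rceil .
\]

\begin{lemma}[Delayed filter]\label{lem:filter}
Assume (A1), (A2) and $T\ge C_0p$. Fix $1\le m\le p$ and an orthogonal projection $P_*$ on $\R^p$ of rank $p-m$. With probability at least $1-p^{-2}$, simultaneously for all $\bar B\in\R^{p\times p}$,
\[
\frac1T\|\widehat\Theta(\bar B)-\Theta\|_\F^2\le C\Big\{K+\frac{K\ell^2m\log T}{T}+\frac{K\|\bX_{T-1}P_*\|_\F^2}{T^2}+\ell^2(\log T)^{2a+2}\|\bar B-B\|_{[2K]}^2\Big\}.
\]
\end{lemma}

Combining this with Theorem~\ref{thm:B} gives the main upper bound.

\begin{theorem}[Joint error bound under arbitrary persistence]\label{thm:main}
Assume (A1)--(A3), $B\in\mathbb B_q(R_q)$ and $T\ge C_0p$, and let $\lambda=C_1\lambda_1$. Each of the following holds with probability at least $1-2p^{-2}$.
\begin{enumerate}
\item[(a)] The pair $(\widehat B,\widehat\Theta(\check B))$ satisfies
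\[
\mathcal L\le C\Big\{R_q\lambda_0^{2-q}+K+\ell^2(\log T)^{2a+2}\Big(\frac{Kp}{T}+\mu R_q\lambda_1^{1-q}\Big)\Big\}.
\]
\item[(b)] Suppose that $\sum_j|B_{ij}|^q\le d$ and $\sum_j|B_{ji}|^q\le d$ for every $i$. For $m$ and $P_*$ as in Lemma~\ref{lem:filter},
\[
\frac1T\|\widehat\Theta(\widehat B)-\Theta\|_\F^2\le CK\Big\{1+\frac{\ell^2m\log T}{T}+\frac{\|\bX_{T-1}P_*\|_\F^2}{T^2}+\ell^2(\log T)^{2a+2}d^2\lambda_1^{2-2q}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (a) contains no measure of the size of the observed process. In part (b), $m$ counts persistent directions, and the estimator uses neither $m$ nor $P_*$. If $\E\|P_*x_t\|^2\lesssim p+K\ell^2$ for all $t$, the third term in braces is $O_P(1+K\ell^2/T)$. For a uniformly stable stationary model this holds with $m=1$. If moreover $q=0$, $K$ and $d$ are bounded, $\ell^2\asymp p$ and $\mu\asymp(\log p)/p$, the mean squared error per entry of $\Theta$ is $1/p+1/T$ up to logarithms. The filter thus retains the classical principal components rate when persistence is absent.

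\begin{remark}[Unknown variance]\label{rem:sigma}
Suppose that $\varsigma:=\|B\|_\F^2/p\le1-c_0$, and that $\varepsilon:=\lambda_1+(R_q\lambda_1^{2-q}/p)^{1/2}$ is below a small constant. Constants in this remark may depend on $c_0$. Run Steps 1--3 on data rescaled so that $\tr(\nu S^{-1})=p$. This multiplies the decomposition in Lemma~\ref{lem:dec} by a random $\tau$. On the event of Lemma~\ref{lem:dec}(b), $\tau(1+\varsigma)=1/2+O(\lambda_1)$, so $\tau\in[1/5,1]$. The proof of Theorem~\ref{thm:B}(b) is deterministic on that event and gives \eqref{Bb} with $\tau B$ in place of $B$. Hence $g:=\|\widehat B\|_\F/\sqrt p=\tau\sqrt\varsigma+O(\varepsilon)$, and
\[
\widehat\tau:=\tfrac14\big(1+\sqrt{1-16g^2}\big)=\tau+O(\varepsilon).
\]
Dividing $\widehat B$ and $\check B$ by $\widehat\tau$ adds errors of order $\varepsilon\|B\|_\F$ and $\varepsilon\|B\|_{[2K]}$. Since $\|B\|_\F^2\le C\min\{p,R_q\}$ and $\|B\|_{[2K]}^2\le C\min\{K,R_q\}$, both are absorbed in \eqref{Bb}. Step 4 uses only the product $\sigma\ell$. So Theorem~\ref{thm:main}(a) holds without knowledge of $\sigma$.
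\end{remark}

For the transition matrix, the factors may respond to the past of the panel in any way, including nonlinearly. The cost is one logarithm.

\begin{proposition}[Factors with feedback]\label{prop:feed}
Let $\Lambda$ be nonrandom, and let each $\epsilon_t$ be independent of $(x_0,F_1,\dots,F_t,\epsilon_1,\dots,\epsilon_{t-1})$. Put $\omega=\E\|\Theta\|_\F^2/(TK)$. If $T\ge C_0p$, $B\in\mathbb B_q(R_q)$ and $\lambda=C_1\lambda_0$, then
\[
\E\|\widehat B-B\|_\F^2\le C\{R_q\lambda_0^{2-q}+K\log(e+\omega)\}.
\]
None of (A1)--(A3) is needed.
\end{proposition}

\subsection{Lower Bounds.}\label{sec:lower}

Let $\mathcal C$ be the class of \emph{stationary} models \eqref{model} that satisfy (A3) and
\[
B\in\mathbb B_q(R_q),\qquad\varrho(B)<1,\qquad\sup_j\|B^j\|_\op\le2,\qquad\Lambda=\ell U,\quad U^\top U=I_K,
\]
where the $F_t$ are independent $\mathcal N(0,I_K)$ and independent of the errors. These models lie in the setting of \citet{LM19}, and they satisfy (A1) and (A2) with $a=0$. We say that a loss is \emph{at least $r$ over a class} if, for every estimator, some member of the class makes the loss at least $r$ with probability at least $1/20$.

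\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c,p_0>0$ such that the following hold for $p\ge p_0$, $K\le p/2$ and $\ell\ge1$.
\begin{enumerate}
\item[(a)] If $T\ge p$ and $1\le R_q\lambda_0^{-q}\le\min\{p^{1.9},p/\lambda_0\}$, then $\|\widehat B-B\|_\F^2$ is at least $cR_q\lambda_0^{2-q}$ over $\mathcal C$.
\item[(b)] If $q>0$, $2\le m\le\min\{p/2,T\}$ and $R_q\ge m+1$, then $\|\widehat\Theta-\Theta\|_\F^2/T$ is at least $cK(1+\ell^2m/T)$ over $\mathcal C$. This remains true over the subclass with $\rank B=m$ and with $d=2$ in Theorem~\ref{thm:main}(b).
\item[(c)] If $q>0$, $R_q\ge p+1$ and $T+1\le p/2$, then $\|\widehat B-B\|_\F^2$ is at least $p/32$ over $\mathcal C$.
\item[(d)] If $T\ge p$, $\mu\le1$ and $R_q\ge\mu^q$, then $\|\widehat B-B\|_\F^2$ is at least $c\min\{K,R_q\mu^{2-q}\}$ over the models of Section~\ref{sec:fixed} with $B\in\mathbb B_q(R_q)$, $\|B\|_\op\le1$ and \eqref{lev}.
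\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor}
Let $p\ge p_0$, $K\le p/2$, $\ell\ge1$, $T\ge C_0p$ and $q>0$. Suppose that
\[
p\le R_q\le p^{1.9}\lambda_0^q,\qquad\mu R_q\lambda_1^{1-q}\le K(p/T+\ell^{-2}).
\]
Then $\mathcal L$ is at least $cr^*$ over $\mathcal C$, with $r^*$ as in \eqref{rate}. For every member of $\mathcal C$, the pair $(\widehat B,\widehat\Theta(\check B))$ has $\mathcal L\le Cr^*\log^2T$ with probability at least $1-2p^{-2}$. Both statements also hold for $\|\widehat\Theta-\Theta\|_\F^2/T$, with $r^*$ replaced by $K(1+\ell^2p/T)$.
\end{corollary}

\begin{remark}[The cost of persistence]
Take $K$ fixed, $0<q<1$, $R_q=2p$, $\mu\asymp(\log p)/p$ and $\ell^2=p$. For large $p$ the corollary applies whenever $C_0p\le T\le p^{\alpha}$ with fixed $\alpha<2/(1+q)$. The minimax loss is then $p^2/T$ up to logarithms, while the right side of \eqref{LM} is unbounded over $\mathcal C$. If $q<1/2$ and $d=2$, Theorems~\ref{thm:main}(b) and~\ref{thm:lower}(b) give the hyperplane rate $1+p^2/T$, up to a factor $\log T$, for every $T\ge C_0p$ that is polynomial in $p$. Under uniform stability the same estimator achieves $1+p/T^{1-q}$ up to logarithms, so the cost of persistence is polynomial.

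Finally, the estimator $\widehat B=0$ has loss at most $4p$ on $\mathcal C$. By part (c), no estimator improves on this order when $T+1\le p/2$. Results for weakly sparse $B$ with $p\gg T$ therefore need some restriction on persistence beyond $\varrho(B)<1$.
\end{remark}

\section{Discussion.}\label{sec:disc}

Strong idiosyncratic correlation affects the two parameters of \eqref{model} differently. The transition matrix can be read from the conditional law of a short window, which persistence does not degrade. The hyperplane requires subtracting $Bx_{t-1}$, and coefficients too small to detect can multiply very large regressors. Each persistent direction can then hide one time direction of every factor, which produces the term $K\ell^2m/T$.

Several questions remain open. The hyperplane bounds differ by logarithms, and they match only for $q>0$ and under the stated sparsity conditions. Under exact sparsity the cost of persistence may be smaller. Explosive roots and feedback are covered for $B$ but not for $\Theta$. The proofs use Gaussian errors with spherical covariance and a single lag, as in the main theorem of \citet{LM19}. With more lags, the conditional precision matrix no longer displays every transition matrix as a block.

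\appendix

\section{Proofs of the Error Bounds.}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
If $\|A-B\|_\infty\le\lambda$, then $\soft_\lambda(A)_{ij}$ lies between $0$ and $B_{ij}$ and is within $2\lambda$ of $B_{ij}$. Thus $\Delta=\soft_\lambda(A)-B$ satisfies
\begin{equation}\label{soft}
|\Delta_{ij}|\le\min\{|B_{ij}|,2\lambda\},\qquad\|\Delta\|_1\le R_q(2\lambda)^{1-q},\qquad\|\Delta\|_\F^2\le R_q(2\lambda)^{2-q}.
\end{equation}
On the event of Lemma~\ref{lem:dec}(a) we have $\widetilde B=(1+\varkappa)B-N_{21}+L_{21}$.

\emph{Part (a).} Apply \eqref{soft} to $A=B-N_{21}$. Soft thresholding is a contraction, so
\[
\|\widehat B-\soft_\lambda(A)\|_\F\le\varkappa\|B\|_\F+\|L\|_\F\le CK\sqrt p/T+2b^2\sqrt{3K}\le C\sqrt K .
\]
The triangle inequality proves (a). Only the event of Lemma~\ref{lem:dec}(a) was used.

\emph{Part (b).} On the event of Lemma~\ref{lem:dec}(b), $\|\widetilde B-B\|_\infty\le C(K/T+\lambda_0+\mu)\le\lambda$. So \eqref{soft} holds for $\Delta=\widehat B-B$, which gives the claims on $\widehat B$.

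Put $N'=\varkappa B-N_{21}$, $\lambda_*=C_1\sqrt{p/T}$ and $H=\widehat L-L_{21}$. Then $\|N'\|_\op\le\lambda_*$, the matrix $L_{21}$ is feasible in Step 3, and $\widetilde B-\widehat B=L_{21}+N'-\Delta$. Comparing the objective at $\widehat L$ and at $L_{21}$ gives
\begin{align*}
\tfrac12\|H\|_\F^2&\le\langle N'-\Delta,H\rangle+\lambda_*(\|L_{21}\|_*-\|\widehat L\|_*)\\
&\le2C_1\mu\|\Delta\|_1+\lambda_*(\|H\|_*+\|L_{21}\|_*-\|L_{21}+H\|_*).
\end{align*}
Let $H_2=P^\perp_{\col L_{21}}HP^\perp_{\col L_{21}^\top}$ and $H_1=H-H_2$. Then $\rank H_1\le6K$, $\|H_1\|_\F\le\|H\|_\F$ and $\|L_{21}+H_2\|_*=\|L_{21}\|_*+\|H_2\|_*$. The last bracket is therefore at most $2\|H_1\|_*\le2\sqrt{6K}\|H\|_\F$. Solving the quadratic inequality yields $\|H\|_\F^2\le C(Kp/T+\mu R_q\lambda_1^{1-q})$. Finally $\check B-B=N'-H$, so $\|\check B-B\|_{[2K]}\le\sqrt{2K}\lambda_*+\|H\|_\F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
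By (A2), $(x_0,\Theta)$ is independent of $\epsilon_1,\dots,\epsilon_T$. Since $\Pi\preceq UU^\top$, (A3) implies \eqref{lev}. Hence Theorem~\ref{thm:B}(b) applies, and we intersect its event with that of Lemma~\ref{lem:filter}.

For (a), take $m=p$, $P_*=0$ and $\bar B=\check B$. Use \eqref{Bb} and $R_q\lambda_1^{2-q}\le4R_q\lambda_0^{2-q}+4\mu R_q\lambda_1^{1-q}$.

For (b), take $\bar B=\widehat B$. By the entrywise bound, every row and column of $\widehat B-B$ has $\ell_1$ norm at most $d(2\lambda)^{1-q}$. The same number bounds its operator norm, so $\|\widehat B-B\|_{[2K]}^2\le CKd^2\lambda_1^{2-2q}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feed}]
We prove an exponential moment bound for exogenous factors and transfer it by a change of measure, in the manner of \citet{XR17}. The divergence is bounded as in the classical proof that feedback does not raise the capacity of a memoryless Gaussian channel.

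\emph{Part (i).} Fix $(x_0,\Theta)$ and condition on $\bZ$. With $\mathbf R=P^\perp_{\col\bZ}\bY$ we have $\widehat\Omega=f((\mathbf R^\top\mathbf R)^{1/2})$, where $f(x)=\min\{\nu/x^2,2b^2\}$ is even and has Lipschitz constant at most $C/\sqrt T$. For symmetric matrices, $\|f(A)-f(A')\|_\F\le\mathrm{Lip}(f)\|A-A'\|_\F$, as one sees by expanding in the two eigenbases. Apply this to matrices of the form $\left(\begin{smallmatrix}0&\mathbf R\\\mathbf R^\top&0\end{smallmatrix}\right)$, whose image under $f$ has lower right block $\widehat\Omega$. By \eqref{window}, $\mathbf R$ is a $b$-Lipschitz function of $\bG$. So $\psi=\|\widehat B-B\|_\F$ is a $C/\sqrt T$-Lipschitz function of $\bG$.

By the proof of Theorem~\ref{thm:B}(a), the conditional median of $\psi^2$ is at most $\mathcal E=C(R_q\lambda_0^{2-q}+K)$. Gaussian concentration about the median gives $\Pr(\psi>\sqrt{\mathcal E}+t)\le e^{-4cTt^2}$ for all $t\ge0$. Therefore
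\begin{equation}\label{mgf}
\E e^{cT\psi^2}\le2e^{2cT\mathcal E}.
\end{equation}

\emph{Part (ii).} Let $U$ have $K$ orthonormal columns whose span contains $\col\Lambda$. The data are a function of $x_0$ and the vectors $w_t=\theta_t+\epsilon_t$. Let $\mathbb P$ be the law of these variables. Let $\mathbb Q$ keep the law of $x_0$ and make the $w_t$ independent $\mathcal N(0,I+\omega UU^\top)$, independently of $x_0$. Then $\mathbb Q$ is a mixture of the models in Part (i), so \eqref{mgf} holds under $\mathbb Q$.

Under $\mathbb P$, the law of $w_t$ given $(x_0,w_1,\dots,w_{t-1})$ is a mixture of the laws $\mathcal N(\theta_t,I)$. The chain rule and convexity of the divergence give
\[
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac12\sum_{t=1}^T\Big\{K\log(1+\omega)+\frac{K+\E\|\theta_t\|^2}{1+\omega}-K\Big\}=\frac{TK}{2}\log(1+\omega).
\]
The Donsker--Varadhan inequality $cT\,\E_{\mathbb P}\psi^2\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\E_{\mathbb Q}e^{cT\psi^2}$ completes the proof.
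\end{proof}

\section{Proofs of the Lemmas.}

We use three published inequalities.
\begin{enumerate}
\item[(F1)] $|\chi^2_k-k|\le2\sqrt{kz}+2z$ with probability at least $1-2e^{-z}$ \citep[Lemma 1]{LaM00}.
\item[(F2)] The singular values of a standard Gaussian $k\times k'$ matrix, $k\ge k'$, lie within $\sqrt{k'}+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{DS01}.
\item[(F3)] Let $(\mathcal F_s)$ be a filtration. Let $h_s$ be $\mathcal F_s$-measurable and standard normal given $\mathcal F_{s-1}$, and let the $s$th row of $W$ be $\mathcal F_{s-1}$-measurable. With probability at least $1-\delta$,
\[
\sup_{v\ne0}\frac{(h^\top Wv)^2}{\|Wv\|^2+\|v\|^2}\le\log\det(I+WW^\top)+2\log(1/\delta)
\]
\citep[Theorem 1]{APS11}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
We have $\|D\|_\op\le b$. The top two block rows of $D$ have inverse $\left(\begin{smallmatrix}I&0\\B&I\end{smallmatrix}\right)$, of norm at most $b$. This gives the bounds on $\Omega$.

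The first identity in \eqref{window} is \eqref{model} at times $4k-2$, $4k-1$ and $4k$; the $k$th row of $\bZ A$ is $(-(Bx_{4k-3})^\top,0,x_{4k}^\top)$. Multiplying by $D\Omega^{-1}$ gives the second. The matrix $D\Omega^{-1/2}$ has orthonormal columns, so $\bG$ is standard Gaussian. By iterating \eqref{model}, $\bZ$ is a function of the vectors $\epsilon_{4k-3}$ and $B^2\epsilon_{4k-2}+B\epsilon_{4k-1}+\epsilon_{4k}$. Since $(B^2,\ B,\ I)D=0$, these vectors are uncorrelated with $\bG$. By joint normality they are independent of it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
The sample $(x_1,\dots,x_T)$ has a density, so $(\bY,\bZ)$ has full column rank almost surely. Let $\mathcal Z_0=\col\bZ+\col(\Theta_\circ D)$, of dimension $2p+r$ with $r\le\min\{3K,2p\}$. Put $S_0=\bY^\top P^\perp_{\mathcal Z_0}\bY$. By Lemma~\ref{lem:window}, given $\bZ$,
\[
S_0=\Omega^{-1/2}\bG_0^\top\bG_0\Omega^{-1/2},
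\]
where $\bG_0$ is a standard Gaussian $(n-2p-r)\times2p$ matrix. In particular $S_0$ is invertible. Define
\[
\varkappa=\frac r{\nu-r},\qquad N=\nu S_0^{-1}-(1+\varkappa)\Omega,\qquad L=\nu(S_0^{-1}-S^{-1}).
\]
For large $C_0$ we have $\nu-r\ge T/5$, so $\varkappa\le CK/T$. The matrix $S-S_0$ is positive semidefinite of rank at most $r$. Hence $0\preceq L\preceq\nu S_0^{-1}$ and $\rank L\le r$.

\emph{Part (i): operator norms.} By (F2), with conditional probability at least $1-p^{-2}/4$,
\[
\|\nu(\bG_0^\top\bG_0)^{-1}-I\|_\op\le C\sqrt{p/T}\le1.
\]
On this event $\|\varkappa\Omega+N\|_\op\le C\sqrt{p/T}$ and
\begin{equation}\label{order}
\nu S^{-1}\preceq\nu S_0^{-1}\preceq2\Omega\preceq2b^2I .
\end{equation}
So the cap is inactive and $\|L\|_\op\le2b^2$.

\emph{Part (ii): entries of $N$.} Fix $v\in\R^{2p}$ such that $u=Dv$ has norm one. Put $g=\bE_\circ u=\bG\Omega^{1/2}v$, which is $\mathcal N(0,I_n)$. Let
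\[
\mathcal V=\col\bZ+\{\bY c:c\perp v\},\qquad P=P^\perp_{\mathcal V},\qquad P_0=P^\perp_{\mathcal V+\mathcal Z_0}.
\]
These projections have ranks $\nu$ and $\nu-r$. For $c\perp v$, the vector $\bY c$ depends on $\bG$ only through $\bG\Omega^{-1/2}c$, and $\Omega^{-1/2}c\perp\Omega^{1/2}v$. So $g$ is independent of $(\bZ,P,P_0)$.

We have $1/(v^\top S^{-1}v)=\min\{c^\top Sc:v^\top c=1\}$, and likewise for $S_0$. The feasible set is $\Omega v+v^\perp$, and $\bY\Omega v=g+\Theta_\circ u-\bZ Au$. Therefore
\begin{equation}\label{dist}
\frac1{v^\top S^{-1}v}=\|P(g+\Theta_\circ u)\|^2,\qquad
\frac1{v^\top S_0^{-1}v}=\|P_0(g+\Theta_\circ u)\|^2=\|P_0g\|^2 .
\end{equation}
Given $\bZ$, the last quantity is $\chi^2_{\nu-r}$. By (F1),
\[
|v^\top Nv|=\Big|\frac{\nu}{\|P_0g\|^2}-\frac{\nu}{\nu-r}\Big|\le C\lambda_0
\]
with conditional probability at least $1-p^{-8}$. Apply this to the normalized versions of the at most $3p^2$ vectors $e_i$ and $e_i+e_j$. Polarization gives $\|N\|_\infty\le C\lambda_0$, which completes (a).

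\emph{Part (iii): entries of $L$.} Take $v=e_i/\|De_i\|$ with $i\le2p$, and work on the event \eqref{order}. By \eqref{dist},
\begin{equation}\label{Lv}
v^\top Lv=\nu\,(v^\top S_0^{-1}v)(v^\top S^{-1}v)\,\|(P-P_0)(g+\Theta_\circ u)\|^2\le\frac8\nu\big(\|(P-P_0)g\|^2+\|P\Theta_\circ u\|^2\big).
\end{equation}
Given $\bZ$, $\|(P-P_0)g\|^2$ is $\chi^2_r$, so it is at most $C(K+\log p)$ with probability at least $1-p^{-8}$.

Let $\Pi_\circ=I_3\otimes\Pi$ and $\pi_u=u^\top\Pi_\circ u$. The nonzero blocks of $De_i$ are $e_j$ and $-Be_j$ for some $j$, so $\pi_u\le\mu$ by \eqref{lev}. If $\pi_u>1/2$, then $v^\top Lv\le2\le4\mu$. Otherwise put $\xi=\Pi_\circ u-\pi_uu$. Then $\|\xi\|^2\le\pi_u$ and $\xi\perp u$, so $D^\top\xi\perp v$. By \eqref{window}, $(\Theta_\circ+\bE_\circ)\xi\in\mathcal V$. Since $(1-\pi_u)u=(I-\Pi_\circ)u+\xi$, it follows that
\[
(1-\pi_u)P\Theta_\circ u=P\Theta_\circ(I-\Pi_\circ)u-P\bE_\circ\xi .
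\]
The three blocks of $\Theta_\circ$ are row submatrices of $\Theta$, and $(I-\Pi)\Theta^\top\Theta(I-\Pi)=T\Pi(I-\Pi)\preceq T\Pi$. So the first term on the right has norm at most $\sqrt{3T\pi_u}$. As $\xi$ is nonrandom, (F1) gives $\|\bE_\circ\xi\|^2\le T\pi_u$ with probability at least $1-p^{-8}$. Thus $\|P\Theta_\circ u\|^2\le CT\mu$, and \eqref{Lv} gives $L_{ii}\le b^2v^\top Lv\le C\mu$.

A union bound over $i$ costs at most $4p^{-7}\le p^{-2}/2$. The largest entry of a positive semidefinite matrix lies on its diagonal, so (b) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Put $\widetilde\Theta=Q(\bX_T-\bX_{T-1}\bar B^\top)$ and $\widehat\Theta=\widehat\Theta(\bar B)$. From $\|\widehat\Theta-\widetilde\Theta\|_\F\le\|\Theta-\widetilde\Theta\|_\F$ we get $\|\widehat\Theta-\Theta\|_\F^2\le2\langle\widetilde\Theta-\Theta,\widehat\Theta-\Theta\rangle$. Since $\widehat\Theta-\Theta$ has rank at most $2K$ and $0\preceq Q\preceq I$,
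\begin{equation}\label{three}
\tfrac12\|\widehat\Theta-\Theta\|_\F\le\sqrt{2K}\|\bE\|_\op+\|Q\bX_{T-1}\|_\op\|\bar B-B\|_{[2K]}+\|(I-Q)\Theta\|_\F .
\end{equation}
Let $\bH_j\in\R^{T\times K}$ have rows $\eta_{t-j}^\top$, so that $\Theta=\sum_j\bH_j\Psi_j^\top$. By (F2), outside an event of probability $Ce^{-T/2}$,
\[
\|\bE\|_\op\le3\sqrt T\qquad\text{and}\qquad\|\bH_j\|_\op\le(3+\sqrt j)\sqrt T\quad\text{for all }j\ge0 .
\]
We work under these bounds. They imply $\|\Theta+\bE\|_\op\le C\sqrt\gamma$. For large $C_0$ we also have $J\le T/2$.

\emph{Part (i): the filtered design.} Write $w_t=\theta_t+\epsilon_t$. For $t>J$,
\[
x_{t-1}=B^Jx_{t-1-J}+\sum_{j<J}B^jw_{t-1-j}.
\]
So the last $T-J$ rows of $\bX_{T-1}$ equal $\bV(B^J)^\top+\sum_{j<J}\mathbf W_j(B^j)^\top$, where each $\mathbf W_j$ is a row submatrix of $\Theta+\bE$. Since $\|(I+\bV\bV^\top/\gamma)^{-1}\bV\|_\op\le\sqrt\gamma/2$, (A1) gives
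\begin{equation}\label{QX}
\|Q\bX_{T-1}\|_\op\le C\sqrt\gamma\sum_{j\le J}\|B^j\|_\op\le C\ell\sqrt T(\log T)^{a+1}.
\end{equation}

\emph{Part (ii): the filter removes little of a recent shock.} Put $\zeta=\|\bV P_*\|_\F^2/\gamma$. Take a column $\bar h$ of $\bH_j$ with $j\le J$. We claim that, outside a further event of probability $3T^{-5}$,
\begin{equation}\label{claim}
\|(I-Q)\bar h\|^2\le C(m\log T+\zeta).
\end{equation}
Split $\bar h$ into its first $J$ entries $h'$ and the rest $h$. Since $(I-Q)^2\preceq I-Q$,
\[
\|(I-Q)\bar h\|^2\le\|h'\|^2+\sup_{v\ne0}\frac{(h^\top\bV v)^2}{\|\bV v\|^2+\gamma\|v\|^2}.
\]
By (F1), $\|h'\|^2\le C\log T$ and $\|h\|^2\le CT$ outside an event of probability $2T^{-5}$. This proves \eqref{claim} if $\zeta>T$, so suppose that $\zeta\le T$.

A direct use of (F3) would bring in the size of $x_0$, so we first normalize its contribution. Write $\bV=\bV_0+\bV_1$, where $\bV_0$ has rows $(B^{s-1}x_0)^\top$. The expansion in Part (i), continued to time zero, gives $\|\bV_1\|_\op\le CT^{a+1}\sqrt\gamma$. Put $\bV_2=\bV_1(I-P_*)+\bV P_*$, so that $\bV=\bV_0(I-P_*)+\bV_2$. Let $\mathbf O$ be a function of $x_0$ with $m$ columns, whose nonzero columns form an orthonormal basis of $\col\bV_0(I-P_*)$. Fix a nonrandom $\alpha=CT^{a+1}$ so large that, on the present event,
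\[
\alpha^2\ge2\max\{1,\ \|\bV_1\|_\op^2/\gamma,\ \|\bV_2\|_\op^2/\gamma\}.
\]
Set $W=(\alpha\mathbf O,\ \bV_2/\sqrt\gamma)$.

For any $v$ we can write $\bV v=\mathbf Oc+\bV_2v$ with $\|c\|=\|\mathbf Oc\|\le\|\bV v\|+\|\bV_2\|_\op\|v\|$. Then $v'=(c/\alpha,\sqrt\gamma\,v)$ satisfies
\[
Wv'=\bV v,\qquad\|Wv'\|^2+\|v'\|^2\le2(\|\bV v\|^2+\gamma\|v\|^2).
\]
So the supremum above is at most twice the supremum in (F3).

Let $\mathcal F_s$ be generated by $x_0$, by $\epsilon_1,\dots,\epsilon_T$, and by the $\eta_t$ with $t\le s+J-j$. For $s\ge1$, the entry $h_s$ is a coordinate of $\eta_{s+J-j}$, which is independent of $\mathcal F_{s-1}$ by (A2). Because $j\le J$, the $s$th row of $W$ is $\mathcal F_{s-1}$-measurable. Thus (F3) applies, and we take $\delta=T^{-5}$. Moreover,
\[
WW^\top=\alpha^2\mathbf O\mathbf O^\top+\bV_1(I-P_*)\bV_1^\top/\gamma+\bV P_*\bV^\top/\gamma .
\]
The first two summands have rank at most $m$ and norm at most $\alpha^2$, and the third has trace $\zeta$. On positive semidefinite matrices, $\log\det(I+\cdot)$ is subadditive and is bounded by the trace. Hence $\log\det(I+WW^\top)\le2m\log(1+\alpha^2)+\zeta$, which proves \eqref{claim}.

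\emph{Part (iii): summation.} There are at most $T^2$ columns to consider, so the total failure probability is at most $3T^{-3}+Ce^{-T/2}\le p^{-2}$. Using $\rho^J\le T^{-1/2}$ for the tail,
\begin{align*}
\|(I-Q)\Theta\|_\F&\le\sum_{j\le J}\ell\rho^j\sqrt{CK(m\log T+\zeta)}+\sum_{j>J}\ell\rho^j(3+\sqrt j)\sqrt{KT}\\
&\le C\ell\sqrt{K(m\log T+\zeta)}.
\end{align*}
Insert this and \eqref{QX} in \eqref{three}, and use $\ell^2\zeta\le\|\bX_{T-1}P_*\|_\F^2/T$. None of the events depends on $\bar B$.
\end{proof}

\section{Proofs of the Lower Bounds.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p'=\lfloor p/2\rfloor$. In (a)--(c), the columns of $U$ are normalized indicators of $K$ disjoint sets of size $\lfloor p'/K\rfloor$ among the last $p'$ coordinates. Thus $\|U^\top e_i\|^2\le4K/p$. In each part we bound the probability of a large loss under a prior, and then subtract the prior mass outside the class.

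\emph{Part (a).} Put $s=\lfloor R_q\lambda_0^{-q}\rfloor$, $h=\lceil p^{1/20}\rceil$ and $\alpha=c_1\lambda_0$ with a small absolute $c_1$. In the lower left $p'\times p'$ block, take $\lceil sh/p'\rceil$ cyclic diagonals, and choose in them $s$ disjoint cells of $h$ positions each. Independently in each cell, set one uniformly chosen entry of $B$ to $\alpha$. All other entries are zero. Then $B\in\mathbb B_q(R_q)$ and $B^2=0$.

The number of nonzero entries in a given row or column is a sum of independent Bernoulli variables, with mean at most $s/p'+1$. By Chernoff's bound, all these counts are at most $C(s/p+\log p)$ with probability at least $11/12$. Since $s\lambda_0\le p$ and $T\ge p$, all row and column sums are then at most one for small $c_1$. In that case $\|B\|_\op\le1$ and (A3) holds, so the model is in $\mathcal C$.

Reveal the factors and the first $p'$ coordinates of $x_{-1}$. Those coordinates form a standard white noise, so two matrices that differ in one cell give laws with divergence $(T+1)\alpha^2\le\frac14\log h$. Decode each cell by the candidate nearest to $\widehat B$. Fano's inequality, applied conditionally on the other cells, shows that each cell is decoded wrongly with probability at least $3/4-\log2/\log h\ge1/2$. So at least $s/4$ cells are wrong with probability at least $1/3$. Each wrong cell adds at least $\alpha^2/2$ to the loss, which proves (a).

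\emph{Construction for (b) and (c).} Split $x_t=(y_t,z_t)$ with $y_t\in\R^m$, and regard $U$ as a matrix on the $z$ block. Let $\mathsf R$ be the cyclic shift on $\R^m$. For $0<\tau<1$ and $\beta\in\{0,1/2\}$, put
\[
B=\begin{pmatrix}I&0\\G&I\end{pmatrix}\begin{pmatrix}\tau\mathsf R&0\\0&\beta I\end{pmatrix}\begin{pmatrix}I&0\\-G&I\end{pmatrix}
=\begin{pmatrix}\tau\mathsf R&0\\G(\tau\mathsf R-\beta I)&\beta I\end{pmatrix}.
\]
Let $\Gamma=(1-\tau^2)^{-1/2}$ and $\delta=\Gamma^{-1/2}$, and give $G$ independent $\mathcal N(0,\delta^2)$ entries. We let $\tau\uparrow1$ with all other parameters fixed.

We have $\varrho(B)<1$ and $\|B^j\|_\op\le(1+\|G\|_\op)^2$, and $G\to0$ in probability. Because $q>0$, the contribution of the lower left block to $\sum|B_{ij}|^q$ tends to zero. Also $\mu\ge5K/p$. So under the hypotheses of (b) with $\beta=0$, or of (c) with either $\beta$, the model lies in $\mathcal C$ with prior probability tending to one. For $\beta=0$ the same is true of the subclass in (b).

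The stationary law of $y_t$ is $\mathcal N(0,\Gamma^2I)$. A matrix formed from $m$ consecutive vectors $y_t/\Gamma$ converges in law to the circulant matrix generated by a standard Gaussian vector. That matrix is almost surely invertible, since its determinant is a nonzero polynomial. As $\delta\Gamma\to\infty$,
\begin{equation}\label{big}
\delta\,\sigma_{\min}(y_t,\dots,y_{t+m-1})\to\infty\quad\text{in probability}.
\end{equation}

\emph{Part (b).} Take $\beta=0$, so that $z_t=\tau G\mathsf Ry_{t-1}+\ell UF_t+\epsilon^z_t$. Reveal the whole path of $y$, and let $\mathbf y$ have rows $y_{-1}^\top,\dots,y_{T-1}^\top$. For the $k$th column $u_k$ of $U$,
\[
(u_k^\top z_t)_{t=0}^T=\mathbf y\,g_k+\ell f_k+\xi_k,
\]
where $g_k\sim\mathcal N(0,\tau^2\delta^2I_m)$, $f_k$ is the path of the $k$th factor, and $\xi_k$ is standard Gaussian. Given $y$, all these vectors are independent of each other and of the projections $(I-UU^\top)z_t$. So under the posterior the $\ell f_k$ are independent Gaussian vectors with covariance
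\[
\big\{\ell^{-2}I+(I+\tau^2\delta^2\mathbf y\mathbf y^\top)^{-1}\big\}^{-1}.
\]
All its eigenvalues are at least $1/2$. By \eqref{big}, with probability tending to one, $m$ of them are at least $\ell^2/2$. Delete the coordinate $t=0$. By interlacing, the remaining covariance has trace at least $\frac12\max\{T,(m-1)\ell^2\}\ge(T+m\ell^2)/8$.

Given the data and $y$, the matrix $\Xi=(\widehat\Theta-\Theta)U$ is therefore Gaussian with $\E\|\Xi\|_\F^2\ge K(T+m\ell^2)/8$. Every Gaussian array satisfies $\E\|\Xi\|_\F^4\le3(\E\|\Xi\|_\F^2)^2$. The Paley--Zygmund inequality gives $\|\Xi\|_\F^2\ge K(T+m\ell^2)/16$ with conditional probability at least $1/12$. Since $\|\widehat\Theta-\Theta\|_\F\ge\|\Xi\|_\F$, letting $\tau\uparrow1$ proves (b).

\emph{Part (c).} Take $m=T+1$. Let $\bar\epsilon_t$ and $\bar w_t$ be the stationary solutions of $\bar\epsilon_t=\beta\bar\epsilon_{t-1}+\epsilon^y_t$ and $\bar w_t=\beta\bar w_{t-1}+\ell UF_t+\epsilon^z_t$. Substitution shows that $z_t=G(y_t-\bar\epsilon_t)+\bar w_t$. Stack times $0,\dots,T$ in rows, so that $\mathbf y$ is now square. Then
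\[
(\delta\mathbf y)^{-1}\mathbf z=(I-\mathbf y^{-1}\bar{\boldsymbol\epsilon})\,G^\top/\delta+(\delta\mathbf y)^{-1}\bar{\mathbf w}.
\]
The matrix $G^\top/\delta$ is standard Gaussian and independent of $(\mathbf y,\bar{\boldsymbol\epsilon},\bar{\mathbf w})$. By \eqref{big}, both $\mathbf y^{-1}\bar{\boldsymbol\epsilon}$ and $(\delta\mathbf y)^{-1}\bar{\mathbf w}$ tend to zero in probability. Hence the conditional law of the left side tends to the standard Gaussian law in total variation, in probability, for both values of $\beta$. The law of $\mathbf y$ does not depend on $\beta$. So the total variation distance between the two laws of the data tends to zero.

The two lower right blocks of $B$ are at squared distance $(p-m)/4\ge p/8$. Under one of the two priors, the loss is therefore at least $p/32$ with probability at least $1/2-o(1)$.

\emph{Part (d).} Put
\[
s=R_q\mu^{-q},\qquad h=\lfloor\min\{1/\mu,\sqrt s\}\rfloor,\qquad k=\min\{K,\lfloor s/h^2\rfloor\},\qquad\beta=c_1h\mu,
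\]
with a small absolute $c_1\le1/4$. Then $k,h\ge1$ and $kh\le K/\mu\le p$. Let $U$ now consist of normalized indicators of $k$ disjoint sets of size $h$. The matrix $\beta UU^\top$ has $kh^2\le s$ nonzero entries, each equal to $c_1\mu$, so it lies in $\mathbb B_q(R_q)$.

Compare two stationary models with $\theta_t=UF_t$, where the coordinates of $F_t$ are independent Gaussian processes, independent of the errors. In the first, $B=\beta UU^\top$ and each coordinate is white noise of variance $3\beta$. In the second, $B=0$ and each coordinate has spectral density
\[
\frac1{2\pi}\Big\{\frac{1+3\beta}{|1-\beta e^{i\vartheta}|^2}-1\Big\}.
\]
The braces lie in $[0,9\beta]$ because $\beta\le1/4$. The two models give $(x_t)$ the same spectral density, and hence the same law.

By (F2), in either model $\Theta^\top\Theta\preceq81\beta T\,UU^\top$ with probability at least $0.9$. On that event $\Pi\preceq81\beta UU^\top$, so $\Pi_{ii}+(B^\top\Pi B)_{ii}\le162\beta/h\le\mu$ for small $c_1$. Conditioning on $(x_0,\Theta)$ thus represents each model as a prior on the models of Section~\ref{sec:fixed}, with mass at least $0.9$ on the stated class. The two transition matrices are at squared distance
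\[
k\beta^2=c_1^2kh^2\mu^2\ge\tfrac14c_1^2\min\{K,s\mu^2\}.
\]
Under one of the two priors, the loss is at least a quarter of this with probability at least $1/2$. This proves (d).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $\mu\ge5K/p$, the hypotheses give $R_q\lambda_0^{1-q}\le p$. So Theorem~\ref{thm:lower}(a) applies, as does Theorem~\ref{thm:lower}(b) with $m=\lfloor p/2\rfloor$. The larger of the two bounds is at least $cr^*$. The upper bound on $\mathcal L$ is Theorem~\ref{thm:main}(a) with $a=0$, because $\ell^2\mu R_q\lambda_1^{1-q}\le K+K\ell^2p/T$. For the hyperplane alone, combine the same inequality with Lemma~\ref{lem:filter} for $m=p$ and with \eqref{Bb}.
\end{proof}

\end{document}
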